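# A Short Proof of Strong Convergence for Mixed Equilibrium Problems and Variational Inclusions

Claude

*Autonomous unpublished manuscript*

We give a short proof of Liou's strong convergence theorem for a mixed equilibrium problem and a variational inclusion in a real Hilbert space. Under his assumptions on the operators and step sizes, and provided a common solution exists, the iterates converge whenever the parameters $\alpha_n\in[0,1]$ tend to zero and have divergent sum. A single inequality shows that every late step either contracts the distance to the limit or lands near the limit. No a priori bound on the iterates, no estimate of successive differences, and no auxiliary lemma on real sequences is needed.

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $F:C\to H$, the mixed equilibrium problem asks for $u\in C$ with

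$$
\Theta(u,y)+\varphi(y)-\varphi(u)+\langle Fu,y-u\rangle\ge0,\qquad\forall y\in C. \tag{1.1}
$$

We write $\mathrm{EP}$ for its solution set. The case $F=0$ is treated in [1], the case $\varphi=0$ in [2], and the general case in [3].

Given $B:C\to H$ and $R:H\to2^H$, the variational inclusion asks for $x\in C$ with

$$
0\in Bx+Rx. \tag{1.2}
$$

We write $I(B,R)$ for its solution set. Liou [4, Theorem 3.2] proved that Algorithm 3.1 below converges strongly to the point of $\mathrm{EP}\cap I(B,R)$ selected by a variational inequality. His proof bounds the iterates, proves $\|x_{n+1}-x_n\|\to0$ using the condition $\alpha_{n+1}/\alpha_n\to1$, shows that four residuals vanish, and identifies the weak cluster points. It applies Xu's lemma on recursive inequalities (see [5]) twice.

The algorithm is a projected form of Yamada's hybrid steepest descent method [6], and the literature on that method offers shorter routes. One may treat the two resolvent steps as a single nonexpansive mapping, but the a priori bound, the estimate of successive differences and Xu's lemma then remain. Aoyama and Kimura [7] reduce the hybrid method to Halpern's iteration, whose convergence must still be proved.

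The closest earlier argument is Maingé's [8]. After bounding the iterates, it distinguishes whether or not the squared distance $d_n$ to the intended limit is eventually monotone, and analyzes each case. The lemma of Saejung and Yotkaew [9] packages this case analysis together with Xu's lemma; see [10, Lemma 3.1] for a recent relative. It is already known that regularity conditions such as $\alpha_{n+1}/\alpha_n\to1$ can be omitted for strongly nonexpansive or strongly quasinonexpansive mappings [11, 12], and we claim no novelty for omitting it.

In this paper we keep Maingé's idea of examining only the unfavorable steps, but change the test from $d_{n+1}>d_n$ to

$$
d_{n+1}>(1-\mu\alpha_n)d_n,
$$

where $\mu$ is the strong monotonicity constant in the variational inequality. The other steps then contract by definition and need no analysis. On the unfavorable steps, one inequality gives boundedness, vanishing residuals and strong convergence. Thus the preliminary bound, the second case and the lemmas on real sequences all disappear. That inequality contains a residual divided by $\alpha_n$. We recall this device from other proofs for Halpern-type methods, where it appears in the error term of Xu's lemma, and do not claim it as ours.

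## 2. Preliminaries

The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ is nonexpansive, and for $p\in K$,

$$
p=P_Kz\iff\langle p-z,y-p\rangle\ge0,\qquad\forall y\in K. \tag{2.1}
$$

A mapping $G:C\to H$ is $\gamma$-inverse strongly monotone, where $\gamma>0$, if $\langle Gx-Gy,x-y\rangle\ge\gamma\|Gx-Gy\|^2$ for all $x,y\in C$.

From now on, $R$ is maximal monotone, $\varphi$ is convex and lower semicontinuous, and $\Theta$ satisfies:

- (H1) $\Theta(x,x)=0$ for $x\in C$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$ for $x,y\in C$;
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous for $y\in C$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

We quote two classical results, only to see that the algorithm is well defined.

*Minty's theorem* [13]. For $\lambda>0$, the resolvent $J_{R,\lambda}=(I+\lambda R)^{-1}$ is single-valued and defined on all of $H$.

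*Fan's lemma* [14]. Let $X$ be a nonempty subset of a Hausdorff topological vector space, and let $K_y$, $y\in X$, be closed sets, at least one of them compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iK_{y_i}$ for all $y_1,\dots,y_m\in X$, then $\bigcap_{y\in X}K_y\ne\emptyset$.

The next two lemmas are standard (see [3, 15]). We prove them so that no part of the argument is hidden.

**Lemma 2.1.** *Let $r,\lambda>0$. For each $z\in H$ there is exactly one $u=S_rz\in C$ such that*

$$
h(u,y):=\Theta(u,y)+\varphi(y)-\varphi(u)+\frac1r\langle y-u,u-z\rangle\ge0,\qquad\forall y\in C. \tag{2.2}
$$

*Both $S=S_r$ and $S=J_{R,\lambda}$ satisfy*

$$
\langle(z-Sz)-(z'-Sz'),\,Sz-Sz'\rangle\ge0,\qquad\forall z,z'\in H. \tag{2.3}
$$

*Proof.* Put $K_y=\{u\in C:h(u,y)\ge0\}$. This set is weakly closed, since $h(\cdot,y)$ is the sum of $\Theta(\cdot,y)$ and a concave upper semicontinuous function. By (H2),

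$$
h(u,y)\le\varphi(y)-[\Theta(y,u)+\varphi(u)]+\frac1r\langle y-u,u-z\rangle .
$$

The bracket is convex and lower semicontinuous in $u$, so it has a continuous affine minorant. Hence $K_y$ is bounded, and therefore weakly compact. If $u=\sum t_iy_i$ is a convex combination of points of $C$, then $0=h(u,u)\le\sum t_ih(u,y_i)$, so $u$ lies in some $K_{y_i}$. Fan's lemma now gives a solution of (2.2).

Let $u,u'$ be solutions for $z,z'$. Test each inequality at the other solution, add, and use (H2). This gives $\langle(z-u)-(z'-u'),u-u'\rangle\ge0$, which proves both uniqueness and (2.3) for $S_r$. For $S=J_{R,\lambda}$, (2.3) follows from $z-Sz\in\lambda R(Sz)$ and the monotonicity of $R$. $\square$

**Lemma 2.2.** *Let $S:H\to H$ satisfy (2.3), let $G:C\to H$ be $\gamma$-inverse strongly monotone, and let $0<s<2\gamma$. Put $W=S(I-sG)$ and $D=I-W$. Then:*

1. *for all $x,y\in C$,*
$$
\|Wx-Wy\|^2+\Big(1-\frac{s}{2\gamma}\Big)\|Dx-Dy\|^2\le\|x-y\|^2; \tag{2.4}
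$$
2. *$\operatorname{Fix}(W)$ is closed and convex, and it contains $w$ whenever $z_k\in C$, $z_k\rightharpoonup w$ and $Dz_k\to0$.*

*Proof.* Write $a=x-y$, $b=Dx-Dy$ and $g=Gx-Gy$. By (2.3), $\langle b-sg,a-b\rangle\ge0$, so

$$
\langle b,a-b\rangle\ge s\gamma\|g\|^2-s\|g\|\|b\|\ge-\frac{s}{4\gamma}\|b\|^2 .
$$

Inserting this in $\|a\|^2=\|a-b\|^2+2\langle b,a-b\rangle+\|b\|^2$ gives (2.4).

In particular $\|a-b\|\le\|a\|$, that is, $\|Dx-Dy\|^2\le2\langle Dx-Dy,x-y\rangle$. Taking $y=z_k$ and letting $k\to\infty$, we find that $w$ lies in the closed convex set

$$
K=\{v\in C:\|Dx\|^2\le2\langle Dx,x-v\rangle\ \text{ for all }x\in C\}.
$$

Constant sequences show that $\operatorname{Fix}(W)\subset K$, and the choice $x=v$ shows that $K\subset\operatorname{Fix}(W)$. $\square$

## 3. Main Results

Let $C,\Theta,\varphi,R$ be as in Section 2. Let $F,B:C\to H$ be inverse strongly monotone with constants $\alpha,\beta$, respectively, and fix $0<r<2\alpha$ and $0<\lambda<2\beta$. Let $A:H\to H$ satisfy

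$$
\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2,\qquad\|Ax-Ay\|\le L\|x-y\|,\qquad\forall x,y\in H,
$$

where $0<\mu<1$ and $L\ge\mu$. This includes every strongly positive bounded linear operator with coefficient $\mu$.

**Algorithm 3.1** (Liou [4]). Choose $x_0\in C$ and $\{\alpha_n\}\subset[0,1]$. For $n\ge0$, set

$$
u_n=S_r(x_n-rFx_n),\qquad y_n=J_{R,\lambda}(u_n-\lambda Bu_n),\qquad x_{n+1}=P_C(y_n-\alpha_nAy_n). \tag{3.1}
$$

**Theorem 3.2.** *Under the assumptions above, let $\Omega:=\mathrm{EP}\cap I(B,R)$ be nonempty, and suppose that*

(i) $\alpha_n\to0$;

(ii) $\sum_{n=0}^\infty\alpha_n=\infty$.

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ such that*

$$
\langle Ax^*,y-x^*\rangle\ge0,\qquad\forall y\in\Omega. \tag{3.2}
$$

*Proof.* Put $U=S_r(I-rF)$ and $V=J_{R,\lambda}(I-\lambda B)$, so that $u_n=Ux_n$ and $y_n=Vu_n$. Lemma 2.2 applies to both mappings. Directly from the definitions, $\operatorname{Fix}(U)=\mathrm{EP}$ and $\operatorname{Fix}(V)=I(B,R)$. There are three steps:

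1. (3.2) has a unique solution $x^*$;
2. $x_{n+1}\to x^*$ along the indices $n$ at which the distance to $x^*$ fails to contract;
3. $x_n\to x^*$.

*Proof of (1).* The set $\Omega$ is closed and convex by Lemma 2.2. For $t=\mu/L^2$, expanding the square gives

$$
\|(I-tA)x-(I-tA)y\|^2\le(1-\mu^2/L^2)\|x-y\|^2 .
$$

So the contraction $P_\Omega(I-tA)$ has a unique fixed point. By (2.1), its fixed points are exactly the solutions of (3.2).

*Proof of (2).* Write

$$
d_n=\|x_n-x^*\|^2,\qquad e_n=y_n-x^*,\qquad\rho_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2,
$$

and let $c=\min\{1-r/(2\alpha),\,1-\lambda/(2\beta)\}>0$. Apply (2.4) to $U$ at $x_n,x^*$ and to $V$ at $u_n,x^*$. Adding gives

$$
\|e_n\|^2+c\rho_n\le d_n. \tag{3.3}
$$

Since $P_C$ is nonexpansive and $\langle Ay_n,e_n\rangle\ge\mu\|e_n\|^2+\langle Ax^*,e_n\rangle$, we also have

$$
d_{n+1}\le\|e_n-\alpha_nAy_n\|^2\le(1-2\mu\alpha_n)\|e_n\|^2-2\alpha_n\langle Ax^*,e_n\rangle+\alpha_n^2\|Ay_n\|^2. \tag{3.4}
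$$

Call $n$ *slow* if $d_{n+1}>(1-\mu\alpha_n)d_n$. A slow index has $\alpha_n>0$, since otherwise (3.3) and (3.4) give $d_{n+1}\le d_n$. For slow $n$, bound $d_n$ below by (3.3) and $d_{n+1}$ above by (3.4). Using $1-\mu\alpha_n\ge1-\mu$ and dividing by $\alpha_n$, we obtain

$$
\boxed{\ \mu\|e_n\|^2+(1-\mu)c\,\frac{\rho_n}{\alpha_n}\ \le\ -2\langle Ax^*,e_n\rangle+\alpha_n\|Ay_n\|^2.\ } \tag{3.5}
$$

If there are only finitely many slow indices, step (2) asserts nothing. Otherwise, let $n\to\infty$ *through slow indices only* for the rest of this step. We use (3.5) three times.

First, its right side is at most $2\|Ax^*\|\|e_n\|+\alpha_n(L\|e_n\|+\|Ax^*\|)^2$. Since $\alpha_n\to0$ and the left side is at least $\mu\|e_n\|^2$, the vectors $e_n$ are bounded. Hence so are the vectors $Ay_n$.

Second, the right side is now bounded, so $\rho_n=O(\alpha_n)\to0$. If a subsequence of $y_n$ converges weakly to $w$, then so do the corresponding subsequences of $x_n$ and $u_n$. As $x_n-Ux_n\to0$ and $u_n-Vu_n\to0$, Lemma 2.2 gives $w\in\Omega$, and so $\langle Ax^*,w-x^*\rangle\ge0$. By weak sequential compactness of bounded sets, $\liminf\langle Ax^*,e_n\rangle\ge0$.

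Third, the right side of (3.5) therefore has upper limit at most $0$. Thus $e_n\to0$, and (3.4) gives $d_{n+1}\to0$.

*Proof of (3).* Let $\varepsilon>0$. By step (2), there is $N$ such that $d_{n+1}\le\varepsilon$ for every slow $n\ge N$. Hence, for *all* $n\ge N$,

$$
d_{n+1}\le\max\{\varepsilon,\ (1-\mu\alpha_n)d_n\}.
$$

By induction,

$$
d_{n+1}\le\max\Big\{\varepsilon,\ d_N\prod_{k=N}^{n}(1-\mu\alpha_k)\Big\}.
$$

The product tends to $0$ by (ii). So $\limsup d_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to x^*$. $\square$

**Remark 3.3.** Theorem 3.2 of [4] is the special case in which $A$ is bounded and linear and $F,B$ map $C$ into $C$. Its further hypotheses, the coercivity condition (H5) and $\alpha_{n+1}/\alpha_n\to1$, were not used. Neither was the self-adjointness of $A$, which the proof in [4] invokes.
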